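\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Proj}{\mathbf{Proj}}
\newcommand{\CPL}{C_{PL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Policy Gradient Has Bounded Regret in\\ Average Reward Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study projected policy gradient with exact gradients in ergodic tabular average reward Markov decision processes (MDPs). \citet{kumar2024} proved an $O(1/T)$ optimality gap and $O(\log T)$ regret, for a small step size and with a constant that is quadratic in a distribution mismatch coefficient. We prove that for every step size $\eta>0$ the regret is bounded by a constant that depends neither on $T$ nor on the rewards, so that no action gap enters. The bound is $O(\kappa+\kappa M\log(2M)\,|\St||\A|/\eta)$, where $\kappa$ is the largest mismatch between two policies and $M$ is the smaller of $\kappa$ and a regeneration time. We also prove a last iterate bound that is linear in the mismatch coefficient. Finally, we construct an MDP on which the gap stays of order $\kappa|\St|/(\eta k)$ for a number of iterations exponential in $|\A|$. For bounded regeneration time and $\eta\le|\St|$, these results determine the worst-case regret up to absolute constants: it is $\frac{\kappa|\St|}{\eta}\min\{|\A|,\log\frac{\eta T}{\kappa|\St|}\}$.
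\end{abstract}

\section{Introduction}

Admission control, scheduling and inventory systems run indefinitely and are judged by their steady-state performance. Average reward MDPs are the standard model for such problems \citep{puterman1994}. The simplest gradient method for this model is projected policy gradient, which moves the table of action probabilities along the gradient of the average reward and projects it back onto the set of policies.

\citet{kumar2024} gave the first finite time global guarantee for this method in ergodic MDPs. They showed that the average reward $\rho^\pi$ is smooth, with a constant $L_2^\Pi$, and that the step size $\eta=1/L_2^\Pi$ yields\footnote{We quote the form proved in their appendix. The statement in the main text of their arXiv version omits the factor $|\St|$, which Theorem~\ref{thm:lower} shows to be necessary.}
\begin{equation}\label{eq:kumar}
\rho^*-\rho^{\pi_{k+1}}\le\max\left\{\frac{128\,|\St|\,L_2^\Pi\,\CPL^2}{k},\ 2^{-k/2}(\rho^*-\rho^{\pi_0})\right\},
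\end{equation}
where $\CPL$ is a distribution mismatch coefficient. The regret, meaning the sum of the first $T$ optimality gaps, is therefore $O(\log T)$.

For a smooth concave objective the same sum is bounded, because squared distances to the optimum telescope. That argument fails for policy gradient. The effective step size at a state is proportional to its stationary probability, which changes along the run, and the iterates can move away from the optimal policy many times. This paper determines when the logarithm is really present. It also addresses a question left open by \citet{kumar2024}: whether $\CPL$, which can be exponential in $|\St|$, has to appear.

\subsection{Related Work}

For discounted MDPs, \citet{agarwal2021} proved that projected policy gradient converges at rate $O(1/\sqrt k)$, and \citet{xiao2022} improved this to $O(1/k)$. \citet{bhandari2021} related large steps to policy iteration. \citet{liu2024} obtained the $O(1/k)$ rate for every constant step size by bounding the improvement at each state separately, and we adopt this starting point. They also proved finite termination, as did \citet{hu2026} for finite horizon MDPs. Termination makes the regret finite, but these bounds involve the smallest action gap and diverge as it tends to zero.

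For average reward MDPs, the $O(1/k)$ rate of \citet{kumar2024} is the best general guarantee we know for projected policy gradient. More is known about policy mirror descent, a different method from which the stationary probabilities cancel. Its analysis does telescope \citep{xiao2022}. \citet{arda2026} prove tight linear rates for it with growing step sizes, and finite termination in Euclidean geometry. \citet{lee2026} treat multichain MDPs, using an all-pairs mismatch coefficient like our $\kappa$.

Our accounting borrows an idea from the strongly polynomial analyses of policy iteration \citep{ye2011,hansen2013,scherrer2016}: an action stops mattering once the error falls well below its gap. \citet{akian2013} extended those analyses to mean payoff problems with bounded return times, and \citet{ju2024} to mirror descent with growing step sizes. With a constant step size the number of iterations cannot be bounded independently of the gaps, even in a bandit. We show that the regret can.

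\subsection{Contributions}
\begin{itemize}
\item \textbf{Bounded Regret:} For every step size, the regret over infinitely many iterations is bounded uniformly over reward functions (Theorem~\ref{thm:regret}). The proof does not use smoothness.
\item \textbf{Linear Dependence on the Mismatch:} The rate in \eqref{eq:kumar} extends to every step size, and one factor $\CPL$ can be replaced by a regeneration time (Theorem~\ref{thm:last}).
\item \textbf{Matching Lower Bound:} On a rapidly mixing MDP the regret grows logarithmically until it reaches order $\kappa|\St||\A|/\eta$ (Theorem~\ref{thm:lower}). Each of these factors is therefore necessary, including the mismatch coefficient.
\item \textbf{Discounted Rewards:} The gap-free regret bound carries over to discounted MDPs.
\end{itemize}

\section{Preliminaries}

This section sets up the model and the algorithm, and then defines the constants in our bounds.

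\subsection{Average Reward MDP Formulation}

The state space $\St$ and the action space $\A$ are finite. The transition kernel is $P(s'|s,a)$, and the rewards satisfy $r(s,a)\in[0,1]$. A policy $\pi\in\Pi$ assigns a distribution $\pi_s=\pi(\cdot|s)$ over $\A$ to each state. It induces a transition matrix $P^\pi$ and a reward vector $r^\pi$. Inequalities between vectors and the positive part $(\cdot)_+$ are coordinatewise, and logarithms are natural.

\begin{assumption}\label{as:irr}
The matrix $P^\pi$ is irreducible for every $\pi\in\Pi$.
\end{assumption}

This is the assumption of \citet{kumar2024} without aperiodicity, and it is in force throughout. Each policy has a positive stationary distribution $d^\pi$, which is continuous in $\pi$, and an average reward $\rho^\pi=\ip{d^\pi}{r^\pi}$. The equation $\rho^\pi\one+v^\pi=r^\pi+P^\pi v^\pi$ determines the relative value function $v^\pi$ up to a constant. For policies $\pi$ and $\sigma$, put
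\[
Q^\pi(s,a)=r(s,a)-\rho^\pi+\sum_{s'}P(s'|s,a)v^\pi(s'),\qquad
A^\pi_\sigma(s)=\ip{Q^\pi(s,\cdot)}{\sigma_s-\pi_s}.
\]
Then $A^\pi_\sigma=r^\sigma+P^\sigma v^\pi-v^\pi-\rho^\pi\one$. Eliminating $r^\sigma$ gives
\begin{equation}\label{eq:pd}
A^\pi_\sigma=(I-P^\sigma)(v^\sigma-v^\pi)+(\rho^\sigma-\rho^\pi)\one,
\qquad\text{and hence}\qquad
\rho^\sigma-\rho^\pi=\ip{d^\sigma}{A^\pi_\sigma}.
\end{equation}
The second identity is the performance difference lemma \citep{cao2007}.

Fix an optimal policy $\pi^*$ and mark its quantities with a star. The optimality gap of $\pi$ is $\delta^\pi=\rho^*-\rho^\pi$. The action gaps are $g(s,a)=v^*(s)-Q^*(s,a)$, and we write $g^\sigma(s)=\sum_a\sigma(a|s)g(s,a)=-A^{\pi^*}_\sigma(s)$. By \eqref{eq:pd},
\begin{equation}\label{eq:gap}
\delta^\sigma=\ip{d^\sigma}{g^\sigma}.
\end{equation}
We have $g^{\pi^*}=0$. Applying \eqref{eq:gap} to policies that differ from $\pi^*$ at one state shows that $g\ge0$. Every state therefore has an action $a^*(s)$ with zero gap.

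By the policy gradient theorem \citep{sutton1999}, $\partial\rho^\pi/\partial\pi(a|s)=d^\pi(s)Q^\pi(s,a)$. Writing $d_k=d^{\pi_k}$, the update $\pi_{k+1}=\Proj_\Pi[\pi_k+\eta\nabla\rho^{\pi_k}]$ splits over states as
\begin{equation}\label{eq:pg}
\pi_{k+1,s}=\Proj\big[\pi_{k,s}+\eta\,d_k(s)\,Q^{\pi_k}(s,\cdot)\big].
\end{equation}
Here $\Proj$ is the Euclidean projection onto the probability simplex, which is unaffected by adding a constant to all coordinates. We write
\[
\delta_k=\delta^{\pi_k},\qquad \Delta_k=\delta_k-\delta_{k+1},\qquad R_T=\sum_{k=0}^{T}\delta_k,
\]
and call $R_T$ the regret.

\subsection{Constants Capturing the MDP Complexity}

Table~\ref{tab:const} lists the constants that we use. The coefficient $\kappa$ depends only on the kernel. It equals the largest value of $\CPL$ over all reward functions, as one sees by rewarding a single state.

To define $H$, we split off a regeneration distribution as in \citet{nummelin1978}. Choose a distribution $\nu$ on $\St$ and numbers $\beta(s,a)\in[0,1]$ such that
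\[
\widetilde P(s'|s,a)=P(s'|s,a)-\beta(s,a)\nu(s')\ge0
\]
and $G^\pi=\sum_{t\ge0}(\widetilde P^\pi)^t$ is finite for every $\pi$. We call $H\ge1$ a \emph{regeneration time} if, for some such choice,
\begin{equation}\label{eq:H}
G^\pi\one\le H\one\qquad\text{and}\qquad (d^\pi)^\top G^\pi\le H(d^\pi)^\top\qquad\forall\pi\in\Pi.
\end{equation}
Given the current state of the stationary chain, these conditions bound the expected time until the next regeneration and the expected time since the last one. The first nearly implies the second.

\begin{lemma}\label{lem:H}
If $G^\pi\one\le H_0\one$ for all $\pi$, then $H_0(2+\log(1/d_{\min}))$ is a regeneration time. For any fixed state $s_0$, one may take $H_0$ to be the largest expected time of the next visit to $s_0$, over all policies and starting states. This quantity is finite.
\end{lemma}

Only one state has to be easy to reach, so $H$ can be far smaller than $\CPL$. Consider a queue on $\{0,\dots,n\}$ that shrinks with probability $1/2$ and grows with probability $1/8$ or $1/4$, depending on the action. Lemma~\ref{lem:H} gives $H=O(n^2)$. If the second action is optimal everywhere, then $\CPL$ is of order $2^n$.

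\begin{table}[h]
\centering
\caption{Constants appearing in the bounds}\label{tab:const}
\begin{tabular}{c|ll}
\toprule
 & Definition & Remark\\
\midrule
$d_{\min}$ & $\min_{\pi,s}d^\pi(s)$ & Positive by compactness\\
$\CPL$ & $\max_{\pi,s}d^*(s)/d^\pi(s)$ & Mismatch with the optimal policy\\
$\kappa$ & $\max_{\sigma,\pi,s}d^\sigma(s)/d^\pi(s)$ & $\CPL\le\kappa\le1/d_{\min}$\\
$H$ & Any number satisfying \eqref{eq:H} & Regeneration time\\
$M$ & $\min\{\kappa,H\}$ & Independent of the rewards\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}

\begin{theorem}\label{thm:regret}
For every step size $\eta>0$ and every $\pi_0\in\Pi$, the iterates \eqref{eq:pg} satisfy
\[
\sum_{k=0}^{\infty}\big(\rho^*-\rho^{\pi_k}\big)\ \le\ 4\kappa\,(\rho^*-\rho^{\pi_0})+\frac{12\,\kappa M\log(33M)\,|\St||\A|}{\eta}.
\]
\end{theorem}

Since $\rho^*-\rho^{\pi_0}\le1$, a single constant bounds the regret for all horizons and all reward functions. The next theorem bounds individual iterates and has no dependence on $|\A|$.

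\begin{theorem}\label{thm:last}
For every $\eta>0$, $\pi_0\in\Pi$ and $k\ge1$, both of the following hold:
\begin{align}
\rho^*-\rho^{\pi_k}&\le\max\left\{\frac{16\,|\St|\,\CPL^2}{\eta k},\ \exp\Big(-\frac{k}{4\CPL}\Big)(\rho^*-\rho^{\pi_0})\right\},\label{eq:lastC}\\
\rho^*-\rho^{\pi_k}&\le\max\left\{\frac{144\,|\St|\,\CPL H}{\eta k},\ 4\exp\Big(-\frac{k}{12H}\Big)\right\}.\label{eq:lastH}
\end{align}
\end{theorem}

At $\eta=1/L_2^\Pi$, inequality \eqref{eq:lastC} recovers the $1/k$ term of \eqref{eq:kumar}, and larger steps make this term smaller. For the queue above, \eqref{eq:lastH} replaces a factor of order $4^n$ by $O(n^22^n)$. Both theorems also hold, with the same proofs, for varying step sizes $\eta_k\ge\eta$.

\begin{theorem}\label{thm:lower}
Let $N$ and $m$ be integers with $3\le m\le\exp(N/8)$, and let $K\ge2^{17}$. There is an MDP, irreducible and aperiodic under every policy, with
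\[
|\St|=6N+1,\qquad|\A|=m,\qquad\CPL\le\kappa\le3K,\qquad H=5,
\]
and there is a policy $\pi_0$, such that for every step size $0<\eta\le NK$,
\[
\rho^*-\rho^{\pi_k}\ \ge\ 2^{-23}\,\frac{NK}{\eta k}\qquad\text{whenever}\qquad\frac{NK}{\eta}\le k\le64^{m}\,\frac{NK}{\eta}.
\]
\end{theorem}

On this MDP, $L_2^\Pi$ is at least $2$ and at most $O(|\A|)$, whatever the values of $N$ and $K$ (Appendix~\ref{app:const}). The constant in \eqref{eq:kumar} must therefore grow at least linearly in both $\CPL$ and $|\St|$, which answers the question of \citet{kumar2024}. The factor $|\A|$ in the regret comes from nonconcavity. On a smooth concave objective over $\Pi$, gradient ascent with a small step has regret at most $\delta_0+|\St|/\eta$.

\begin{corollary}\label{cor:tight}
Let $N,m,K$ be as in Theorem~\ref{thm:lower}. Consider all MDPs with $|\St|=6N+1$, $|\A|=m$, $\kappa\le\bar\kappa:=3K$ and a regeneration time $H\le5$. For $0<\eta\le|\St|$ and $T\ge2\bar\kappa|\St|/\eta$, the supremum of $R_T$ over these MDPs and all initial policies is
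\[
\Theta\left(\frac{\bar\kappa|\St|}{\eta}\,\min\left\{|\A|,\ \log\frac{\eta T}{\bar\kappa|\St|}\right\}\right),
\]
with absolute implied constants.
\end{corollary}

When $\kappa$ and $H$ are both large, a factor of order $M\log M$ separates Theorem~\ref{thm:regret} from our lower bound. We do not determine whether that factor is needed. All proofs are in the appendices.

\subsection{Key Ideas and Proof Outline}

Gradient domination compares $\pi_k$ with the fixed policy $\pi^*$. This charges every state each time the optimality gap halves, and the charges add up to $\log T$. We instead compare $\pi_k$ with a policy that changes with $k$ and corrects only those actions whose gaps are large relative to the current error. An action with a small gap is not charged yet. An action with a very large gap already has small probability. Each action is thus charged substantially over only $O(\log 2M)$ halvings.

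\subsubsection{Improvement at each state}

Let $f_k=A^{\pi_k}_{\pi_{k+1}}$ be the vector of one-step improvements. The following lemma takes the place of smoothness. It is a version of the statewise bound of \citet{liu2024} that keeps track of the distance to the comparison policy.

\begin{lemma}\label{lem:step}
We have $f_k\ge0$ and $\Delta_k=\ip{d_{k+1}}{f_k}\ge0$. For every $\sigma\in\Pi$ and $s\in\St$,
\[
A^{\pi_k}_\sigma(s)\le f_k(s)+\|\sigma_s-\pi_{k,s}\|_2\sqrt{\frac{f_k(s)}{\eta\,d_k(s)}}.
\]
\end{lemma}

Unlike discounted values, relative values need not increase along the run. Adding a multiple of the optimality gap repairs this. Normalize each $v^\pi$ by $\ip{\nu}{v^\pi}=0$, and define the \emph{local error}
\[
e^\pi=v^*-v^\pi+2H\delta^\pi\one,\qquad e_k=e^{\pi_k}.
\]

\begin{lemma}\label{lem:pot}
For all $\pi,\sigma\in\Pi$ and $k\ge0$:
\begin{enumerate}
\item[(i)] $g^\pi+H\delta^\pi\one\le e^\pi\le4H\one$;
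\item[(ii)] $e_k-e_{k+1}\ge f_k$;
\item[(iii)] the number $y=\ip{d^\sigma}{(g^\sigma+A^\pi_\sigma)_+}$ satisfies $\delta^\pi\le y$ and $\ip{d^\sigma}{e^\pi}\le3Hy$.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:step} and~\ref{lem:pot} with $\sigma=\pi^*$ give Theorem~\ref{thm:last}.

\subsubsection{Charging the regret to actions}

Our first comparison policy corrects the actions whose gaps are large relative to the local error.

\begin{lemma}\label{lem:local}
Let $b_k(s)$ be the probability that $\pi_{k,s}$ gives to actions with $g(s,a)>e_k(s)/(12H)$. If $\delta_k>0$, then
\[
\delta_k\le2\kappa\Delta_k+\frac{12\kappa H}{\eta}\sum_{s}b_k(s)\,\frac{e_k(s)-e_{k+1}(s)}{e_k(s)}.
\]
\end{lemma}

When $H>\kappa$, we select the actions to correct by solving a fractional knapsack problem. Let $\mathcal I$ be the set of pairs $i=(s,a)$ with $g(s,a)>0$. Give each pair the weight $w_i=g(s,a)\min_\pi d^\pi(s)$, and define
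\[
W(x)=\max\Big\{\sum_{i\in\mathcal I}u_i:\ u\in[0,1]^{\mathcal I},\ \sum_{i\in\mathcal I}w_iu_i\le x\Big\},\qquad x\ge0.
\]
The function $W$ is continuous, piecewise linear and nondecreasing, and $0\le W\le|\St||\A|$.

\begin{lemma}\label{lem:global}
If $\delta_k>0$, then
\[
\delta_k\le4\kappa\Delta_k+\frac{8\kappa^2}{\eta}\Big[W(2\delta_k)-W\Big(\frac{\delta_k}{2\kappa}\Big)\Big]\frac{\delta_k-\delta_{k+1}}{\delta_k}.
\]
\end{lemma}

Both lemmas bound the gap by relative decreases of monotone sequences. The next lemma sums these decreases and leads to Theorem~\ref{thm:regret}.

\begin{lemma}\label{lem:sum}
If $t_0\ge t_1\ge\dots\ge0$ and $\Lambda\ge1$, then
\[
\sum_{k:\,0<t_k\le\Lambda}\min\{1,t_k\}\,\frac{t_k-t_{k+1}}{t_k}\le1+\log\Lambda.
\]
\end{lemma}

\subsubsection{An MDP in which every action is charged}\label{sec:hard}

For the lower bound, we make almost all states commit to their suboptimal actions one after another.

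\paragraph{States.} There is a \emph{router} $o$, and there are three layers $Y_0,Y_1,Y_2$ of $2N$ states each. Layer indices are read modulo $3$. For $0\le i<3m$, choose a set $U_i\subset Y_i$ of size $N$ so that
\begin{equation}\label{eq:code}
|U_i\setminus U_{i'}|\ge N/4\qquad\text{whenever } i\ne i' \text{ and } i\equiv i'\pmod 3.
\end{equation}
Such sets exist by the Gilbert--Varshamov argument (Appendix~\ref{app:const}). Put $U_{-1}=U_{3m-1}$ and $\epsilon_i=64^{-i}$.

\paragraph{Actions.} We specify costs $c=1-r$ and an auxiliary kernel $P_0$.
\begin{itemize}
\item A state $x\in Y_l$ has the $m$ actions $i\in\{0,\dots,3m-1\}$ with $i\equiv l\pmod3$. Action $i$ costs $0$ if $x\in U_i$ and $\epsilon_i$ otherwise. It leads to a uniform state of $U_{i-1}$.
\item The router has three actions of cost $0$, named $Y_0,Y_1,Y_2$, each leading to a uniform state of that layer. Its other $m-3$ actions cost $1$ and lead to a uniform state of $Y_0$.
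\end{itemize}

\paragraph{Transitions.} The kernel is $P=\frac14P_0+\frac34\nu$, where $\nu(o)=1-1/K$ and $\nu(x)=1/(6NK)$ for $x\ne o$.

\medskip
We say that a state \emph{uses} an action if it gives it positive probability, and \emph{plays} it if it gives it probability one. A policy is in \emph{position $j$} if:
\begin{itemize}
\item the states of $Y_j$ use only actions of cost at most $\epsilon_j$;
\item the states of $Y_{j+1}$ play $j+1$, and the states of $Y_{j+2}$ play $j+2$;
\item the router plays $Y_{j+2}$.
\end{itemize}
Under the initial policy $\pi_0$, layer $Y_l$ plays $l$ for $l=0,1,2$, and the router plays $Y_2$. This is position $0$.

In position $j$, the costly states of $Y_{j+1}$ are rarely visited, so they change slowly. They also hold $Y_{j+2}$ in place, because $j+2$ is the only action that avoids them. Meanwhile $Y_j$ drops its costly actions and attracts the router. It then commits to $j+3$, the only action that avoids the costly states of $Y_{j+2}$. The configuration has rotated by one layer.

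\begin{lemma}\label{lem:phase}
Let $0\le j\le3m-4$, $0<\eta\le NK$ and $\ell=\lceil32NK/(\eta\epsilon_j)\rceil$. If $\pi_{k_0}$ is in position $j$, then $\pi_{k_0+3\ell}$ is in position $j+1$.
\end{lemma}

The gap is of order $\epsilon_j$ during this rotation, so the rotation contributes regret of order $NK/\eta$. The number of rotations is of order $m$.

\subsection{Extension to Discounted Reward MDPs}

Take any finite MDP with discount factor $\gamma$, initial distribution $\mu>0$ and objective $V^\pi_\mu=\mu^\top(I-\gamma P^\pi)^{-1}r^\pi$. The kernel $\gamma P+(1-\gamma)\mu$ satisfies Assumption~\ref{as:irr}. Its stationary distributions are the normalized discounted occupancy measures, and its average reward is $(1-\gamma)V_\mu^\pi$. A projected gradient step of size $\eta$ on $V_\mu^\pi$ is therefore a step \eqref{eq:pg} of size $\eta/(1-\gamma)$. Theorem~\ref{thm:regret} gives
\[
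\sum_{k=0}^\infty\big(V^*_\mu-V^{\pi_k}_\mu\big)\le4\kappa\big(V^*_\mu-V^{\pi_0}_\mu\big)+\frac{12\,\kappa M\log(33M)\,|\St||\A|}{\eta}.
\]
Here $d_{\min}\ge(1-\gamma)\min_s\mu(s)$. Lemma~\ref{lem:H}, with $\nu=\mu$ and $\beta=1-\gamma$, allows $H=(2+\log(1/d_{\min}))/(1-\gamma)$. Unlike the regret bound implied by the termination result of \citet{liu2024}, this one contains no action gap.

\appendix

\section{Improvement at Each State}

\subsection{Proof of Lemma~\ref{lem:H}}
Fix $\pi$ and drop it from the notation. The vector $h=G\one$ satisfies $\one\le h\le H_0\one$ and
\[
\widetilde Ph=h-\one\le(1-1/H_0)h.
\]
Also $d^\top\widetilde P^t\le d^\top P^t=d^\top$ for every $t$. Split the series for $G$ at $t_0=\lceil H_0\log(1/d_{\min})\rceil$, and bound each coordinate of the tail by its total mass:
\[
(d^\top G)(s)\le t_0d(s)+d^\top\widetilde P^{t_0}h\le t_0d(s)+H_0\exp(-t_0/H_0)\le(t_0+H_0)d(s).
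\]
Since $H_0\ge1$, we have $t_0+H_0\le H_0(2+\log(1/d_{\min}))$.

For the second claim, let $\nu$ be the point mass at $s_0$ and let $\beta(s,a)=P(s_0|s,a)$. Then $(G^\pi\one)(s)$ is the expected time of the next visit to $s_0$ from $s$, which is finite by irreducibility. The matrix $G^\pi=(I-\widetilde P^\pi)^{-1}$ is continuous on the compact set $\Pi$, so these times are uniformly bounded. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
Fix $s$, and write $p=\pi_{k,s}$, $p^+=\pi_{k+1,s}$, $Q=Q^{\pi_k}(s,\cdot)$ and $\tau=\eta d_k(s)$. The optimality condition for the projection gives
\[
\tau\ip{Q}{\sigma_s-p^+}\le\ip{p^+-p}{\sigma_s-p^+}=\ip{p^+-p}{\sigma_s-p}-\|p^+-p\|_2^2.
\]
Taking $\sigma_s=p$ yields $\|p^+-p\|_2^2\le\tau f_k(s)$, so $f_k(s)\ge0$. For general $\sigma_s$, Cauchy--Schwarz now gives
\[
A^{\pi_k}_\sigma(s)-f_k(s)=\ip{Q}{\sigma_s-p^+}\le\|\sigma_s-p\|_2\sqrt{f_k(s)/\tau}.
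\]
The formula for $\Delta_k$ is \eqref{eq:pd}. \qed

\subsection{Proof of Lemma~\ref{lem:pot}}
If $\ip{\nu}{v}=0$, then $P^\sigma v=\widetilde P^\sigma v$, and so $G^\sigma(I-P^\sigma)v=v$. Applying $G^\sigma$ to \eqref{eq:pd} gives
\begin{equation}\label{eq:v1}
v^\sigma-v^\pi=G^\sigma\big(A^\pi_\sigma-(\rho^\sigma-\rho^\pi)\one\big).
\end{equation}
Subtracting the same identity with $\pi^*$ in place of $\pi$ gives
\begin{equation}\label{eq:v2}
v^*-v^\pi=G^\sigma\big(g^\sigma+A^\pi_\sigma-\delta^\pi\one\big).
\end{equation}
We use below that $G^\sigma\ge I$ entrywise.

(i) Taking $\sigma=\pi$ in \eqref{eq:v2} gives $v^*-v^\pi\ge g^\pi-H\delta^\pi\one$, which is the lower bound. For the upper bound, every $v^\pi=G^\pi(r^\pi-\rho^\pi\one)$ has entries in $[-H,H]$, and $\delta^\pi\le1$.

(ii) By \eqref{eq:v1} and Lemma~\ref{lem:step},
\[
e_k-e_{k+1}=G^{\pi_{k+1}}(f_k-\Delta_k\one)+2H\Delta_k\one\ge f_k.
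\]

(iii) By \eqref{eq:pd} and \eqref{eq:gap}, $\delta^\pi=\ip{d^\sigma}{g^\sigma+A^\pi_\sigma}\le y$. By \eqref{eq:v2} and the second condition in \eqref{eq:H},
\[
\ip{d^\sigma}{v^*-v^\pi}\le(d^\sigma)^\top G^\sigma(g^\sigma+A^\pi_\sigma)_+\le Hy.
\]
Adding $2H\delta^\pi\le2Hy$ completes the proof. \qed

\section{Convergence and Regret of Projected Policy Gradient}

\subsection{Proof of Lemma~\ref{lem:local}}
Put $\theta=1/(12H)$. Since $\delta_k>0$, Lemma~\ref{lem:pot}(i) gives $e_k>0$. Obtain $\sigma$ from $\pi_k$ by moving, at each state $s$, the probability of all actions with $g(s,a)>\theta e_k(s)$ to $a^*(s)$. Then
\[
g^\sigma(s)\le\theta e_k(s),\qquad\|\sigma_s-\pi_{k,s}\|_2^2\le\|\sigma_s-\pi_{k,s}\|_1=2b_k(s).
\]
Apply Lemma~\ref{lem:step}, and then the inequality $\sqrt z\le\alpha+z/(4\alpha)$ with $\alpha=\theta e_k(s)$. This gives
\[
g^\sigma(s)+A^{\pi_k}_\sigma(s)\le2\theta e_k(s)+X(s),\qquad
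X(s):=f_k(s)+\frac{b_k(s)f_k(s)}{2\theta\eta\,d_k(s)e_k(s)}.
\]
The right side is nonnegative, so it also bounds the positive part of the left side. With $y$ as in Lemma~\ref{lem:pot}(iii) for the pair $(\pi_k,\sigma)$,
\[
y\le2\theta\ip{d^\sigma}{e_k}+\ip{d^\sigma}{X}\le\frac y2+\ip{d^\sigma}{X}.
\]
Hence $\delta_k\le y\le2\ip{d^\sigma}{X}$. Using $d^\sigma\le\kappa d_{k+1}$ on the first term of $X$ and $d^\sigma\le\kappa d_k$ on the second, we obtain
\[
\delta_k\le2\kappa\Delta_k+\frac{\kappa}{\theta\eta}\sum_sb_k(s)\frac{f_k(s)}{e_k(s)}.
\]
Lemma~\ref{lem:pot}(ii) finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:global}}
For $i=(s,a)$, write $\sigma(i)=\sigma(a|s)$. By \eqref{eq:gap}, every policy $\sigma$ satisfies
\begin{equation}\label{eq:w}
\sum_{i\in\mathcal I}w_i\sigma(i)\le\delta^\sigma\le\kappa\sum_{i\in\mathcal I}w_i\sigma(i).
\end{equation}
Let $u$ attain $W(\delta_k/(2\kappa))$. Obtain $\sigma$ from $\pi_k$ by setting $\sigma(i)=\min\{\pi_k(i),u_i\}$ for $i\in\mathcal I$ and moving the probability removed at $s$ to $a^*(s)$. By \eqref{eq:w}, $\delta^\sigma\le\delta_k/2$.

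Let $b$ be the total probability moved. By \eqref{eq:w}, the vector with entries $\max\{\pi_k(i),u_i\}$ has total weight at most $\delta_k+\delta_k/(2\kappa)\le2\delta_k$. Therefore
\[
b=\sum_{i\in\mathcal I}\big(\max\{\pi_k(i),u_i\}-u_i\big)\le W(2\delta_k)-W\Big(\frac{\delta_k}{2\kappa}\Big).
\]
Moreover $\sum_s\|\sigma_s-\pi_{k,s}\|_2^2\le2b$. By \eqref{eq:pd}, Lemma~\ref{lem:step} and Cauchy--Schwarz,
\[
\frac{\delta_k}{2}\le\rho^\sigma-\rho^{\pi_k}
\le\ip{d^\sigma}{f_k}+\sqrt{2b\sum_s\frac{d^\sigma(s)^2f_k(s)}{\eta\,d_k(s)}}
\le\kappa\Delta_k+\sqrt{\frac{2b\kappa^2\Delta_k}{\eta}}.
\]
The last step uses $d^\sigma\le\kappa d_k$ and $d^\sigma\le\kappa d_{k+1}$. The final square root is at most $\delta_k/4+2b\kappa^2\Delta_k/(\eta\delta_k)$, and rearranging proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}
The function $\psi(t)=\min\{1,1/t\}$ is nonincreasing. The $k$th term equals $\psi(t_k)(t_k-t_{k+1})$, so it is at most $\int_{t_{k+1}}^{t_k}\psi$. These intervals lie in $[0,\Lambda]$ and have disjoint interiors, and $\int_0^\Lambda\psi=1+\log\Lambda$. \qed

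\subsection{Proof of Theorem~\ref{thm:regret}}
It suffices to sum over the indices with $\delta_k>0$. Note that $\sum_k\Delta_k\le\delta_0$.

We first sum Lemma~\ref{lem:local}. Fix $(s,a)\in\mathcal I$ and put $t_k=e_k(s)/g(s,a)$. This sequence is nonnegative and nonincreasing by Lemma~\ref{lem:pot}. The action $a$ contributes to $b_k(s)$ only when $t_k<12H$. Its contribution is then $\pi_k(a|s)\le\min\{1,t_k\}$, because
\[
\pi_k(a|s)g(s,a)\le g^{\pi_k}(s)\le e_k(s).
\]
Actions with zero gap never contribute. Applying Lemma~\ref{lem:sum} to each pair in $\mathcal I$ gives
\begin{equation}\label{eq:regH}
\sum_k\delta_k\le2\kappa\delta_0+\frac{12\kappa H\,(1+\log(12H))\,|\St||\A|}{\eta}.
\end{equation}

We next sum Lemma~\ref{lem:global}. Writing the bracket as an integral of $W'\ge0$,
\[
\sum_k\Big[W(2\delta_k)-W\Big(\frac{\delta_k}{2\kappa}\Big)\Big]\frac{\Delta_k}{\delta_k}
=\int_0^\infty W'(x)\sum_{k:\,1\le2\delta_k/x\le4\kappa}\frac{\Delta_k}{\delta_k}\,dx.
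\]
By Lemma~\ref{lem:sum} with $t_k=2\delta_k/x$, the inner sum is at most $1+\log(4\kappa)$. Since $\int_0^\infty W'\le|\St||\A|$,
\begin{equation}\label{eq:regK}
\sum_k\delta_k\le4\kappa\delta_0+\frac{8\kappa^2\,(1+\log(4\kappa))\,|\St||\A|}{\eta}.
\end{equation}
Use \eqref{eq:regH} if $M=H$ and \eqref{eq:regK} otherwise. The theorem follows because $1+\log(12M)\le\log(33M)$. \qed

\subsection{Proof of Theorem~\ref{thm:last}}
We solve the recursions with the two-case argument of \citet{xiao2022}, which \citet{kumar2024} also use.

\begin{lemma}\label{lem:rec}
Let $x_0\ge x_1\ge\dots\ge0$, $D_k=x_k-x_{k+1}$ and $\alpha_1,\alpha_2>0$. If $x_k\le\alpha_1D_k+\sqrt{\alpha_2D_k}$ for all $k$, then $x_k\le\max\{8\alpha_2/k,\ x_0\exp(-k/(4\alpha_1))\}$ for $k\ge1$.
\end{lemma}
\begin{proof}
Assume $x_k>0$. Each $i<k$ satisfies $D_i\ge x_i/(2\alpha_1)$ or $D_i\ge x_i^2/(4\alpha_2)$. In the first case, $x_{i+1}\le x_i\exp(-1/(2\alpha_1))$. In the second, $1/x_{i+1}-1/x_i\ge D_i/x_i^2\ge1/(4\alpha_2)$. One of the two cases occurs at least $k/2$ times, and the sequence is monotone.
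\end{proof}

Put $F_k=\ip{d^*}{f_k}$ and $y_k=\ip{d^*}{(A^{\pi_k}_{\pi^*})_+}$. We have $\|\pi^*_s-\pi_{k,s}\|_2\le\sqrt2$ and $d^*\le\CPL d_k$. Lemma~\ref{lem:step} and Cauchy--Schwarz give
\begin{equation}\label{eq:y}
y_k\le F_k+\sqrt{\frac{2\CPL}{\eta}}\sum_s\sqrt{d^*(s)f_k(s)}\le F_k+\sqrt{\frac{2|\St|\CPL F_k}{\eta}}.
\end{equation}
Since $\delta_k\le y_k$ and $F_k\le\CPL\Delta_k$, Lemma~\ref{lem:rec} applies to $x_k=\delta_k$ with $\alpha_1=\CPL$ and $\alpha_2=2|\St|\CPL^2/\eta$. This proves \eqref{eq:lastC}.

Now let $x_k=\ip{d^*}{e_k}/H$. Lemma~\ref{lem:pot}, with $\sigma=\pi^*$ and $g^{\pi^*}=0$, gives
\[
\delta_k\le x_k\le4,\qquad0\le F_k\le H(x_k-x_{k+1}),\qquad x_k\le3y_k.
\]
By \eqref{eq:y}, Lemma~\ref{lem:rec} applies with $\alpha_1=3H$ and $\alpha_2=18|\St|\CPL H/\eta$. This proves \eqref{eq:lastH}. \qed

\section{The Lower Bound}

\subsection{Constants of the MDP in Section~\ref{sec:hard}}\label{app:const}

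\paragraph{The sets $U_i$.} By Hoeffding's inequality, at most $2^N\exp(-N/8)$ words of $\{0,1\}^N$ lie within Hamming distance $N/4$ of a given word. A greedy choice therefore gives $m$ words $\omega_0,\dots,\omega_{m-1}$ at pairwise distance at least $N/4$. Identify each layer with $\{1,\dots,N\}\times\{0,1\}$, and let $U_i=\{(t,\omega_{\lfloor i/3\rfloor}(t)):1\le t\le N\}\subset Y_i$. Then \eqref{eq:code} holds. The $m$ actions of a layer lead to the $m$ different sets of the preceding layer.

\paragraph{Mismatch.} All entries of $P$ are positive, so every policy is irreducible and aperiodic. Stationarity reads
\begin{equation}\label{eq:stat}
(d^\pi)^\top=\tfrac34\nu^\top+\tfrac14(d^\pi)^\top P_0^\pi.
\end{equation}
The kernel $P_0$ never enters $o$, and its entries are at most $1/N$. Hence
\begin{equation}\label{eq:d}
d^\pi(o)=\frac34\Big(1-\frac1K\Big)\ge\frac12,\qquad\frac1{8NK}\le d^\pi(x)\le\frac1{8NK}+\frac1{4N}\quad(x\ne o).
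\end{equation}
This gives $\kappa\le1+2K\le3K$. It also follows from \eqref{eq:stat} that
\begin{equation}\label{eq:fast}
d^\pi(x)\ge\frac1{16N}\quad\text{if the router plays the layer containing }x.
\end{equation}

\paragraph{Regeneration time.} Take $\beta=3/4$, so that $\widetilde P=P_0/4$. Fix $\pi$ and drop it from the notation. Then $G\one=\frac43\one$ and $d^\top=\frac34\sum_{t\ge0}\nu^\top\widetilde P^t$.

Suppose that $u\ge0$ vanishes at $o$ and is constant on each layer. Three steps of $P_0$ return the mass of each layer to that layer, and no state receives more than a fraction $1/N$ of it. So $u^\top P_0^3\le2u^\top$. Both the row $P_0(\cdot|o)$ and the restriction of $\nu$ to the layers are vectors of this kind. Consequently $\nu^\top P_0^4\le2\nu^\top P_0$, that is, $\nu^\top\widetilde P^4\le\frac1{32}\nu^\top\widetilde P$. The series for $d$ then gives $d^\top\widetilde P^4\le\frac1{32}d^\top$. Since also $d^\top\widetilde P\le d^\top$, we get $d^\top G\le4\cdot\frac{32}{31}d^\top$. Thus $H=5$ is a regeneration time.

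\paragraph{Smoothness constant.} This paragraph is needed only for the comparison with \eqref{eq:kumar}, and it uses the notation of Table~1 of \citet{kumar2024}. The form of $P$ gives $\|P^t-\one d^\top\|_\infty\le2\cdot4^{-t}$. With $\Phi=I-\one\one^\top/|\St|$, we have
\[
(I-\Phi P)^{-1}=I+\sum_{t\ge1}\Phi(P^t-\one d^\top),
\]
so their constant $C_m$ lies in $[1,3]$. Their table then gives $L_2^\Pi=O(|\A|)$. At a state of $U_3\setminus U_0$, the rewards of actions $0$ and $3$ differ by $1$. Hence $C_r\ge1/\sqrt2$ and $L_2^\Pi\ge4C_mC_r\ge2$.

\subsection{The update in terms of costs}

Define
\[
J_k=\sum_{t\ge0}4^{-t}(P_0^{\pi_k})^tc^{\pi_k}\ge0,\qquad q_k(s,a)=c(s,a)+\frac14\sum_{s'}P_0(s'|s,a)J_k(s').
\]
Then $J_k(s)=\ip{q_k(s,\cdot)}{\pi_{k,s}}$. Substitution in the Bellman equation shows that $-J_k$ is a relative value function of $\pi_k$. So $Q^{\pi_k}$ equals $-q_k$ up to a constant, and \eqref{eq:pg} becomes
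\[
\pi_{k+1,s}=\Proj\big[\pi_{k,s}-\eta\,d_k(s)\,q_k(s,\cdot)\big].
\]
The inequality $f_k\ge0$ reads $c^{\pi_{k+1}}+\frac14P_0^{\pi_{k+1}}J_k\le J_k$. Iterating it gives
\begin{equation}\label{eq:mono}
J_{k+1}\le J_k,\qquad q_{k+1}\le q_k.
\end{equation}

\begin{lemma}\label{lem:simplex}
Let $p$ be a probability vector, $q\ge0$, $\tau>0$ and $p^+=\Proj[p-\tau q]$.
\begin{enumerate}
\item[(i)] For every action $a$, $p^+_a\ge p_a-\tau q_a$.
\item[(ii)] Let $B$ be a proper subset of the actions and let $\zeta\ge0$. If $q_b\ge q_a+\zeta$ for all $b\in B$ and $a\notin B$, then $p^+(B)\le(p(B)-\tau\zeta/2)_+$.
\end{enumerate}
\end{lemma}
\begin{proof}
The projection has the form $p^+_a=(p_a+\tau(\xi-q_a))_+$ for some real $\xi$. If $\xi<0$, these coordinates sum to less than one. So $\xi\ge0$, which gives (i).

For (ii), let $\bar q=\max_{a\notin B}q_a$. If $\xi\ge\bar q+\zeta/2$, each action outside $B$ gains at least $\tau\zeta/2$, so $B$ loses at least that much. Otherwise $p_b^+\le(p_b-\tau\zeta/2)_+$ for each $b\in B$, and these bounds sum to at most $(p(B)-\tau\zeta/2)_+$.
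\end{proof}

Lemma~\ref{lem:simplex}(ii), with $B=\{a:q_k(s,a)>\alpha\}$ and $\zeta=0$, combines with \eqref{eq:mono} to give the following fact.
\begin{equation}\label{eq:ceil}
\text{If $s$ uses only actions with $q_k(s,a)\le\alpha$ at time $k$, then the same holds at all later times.}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:phase}}

Write $\epsilon=\epsilon_{j+2}$, so that $\epsilon_j=2^{12}\epsilon$, $\epsilon_{j+1}=64\epsilon$ and $\epsilon_{j+3}=\epsilon/64$. Since $\eta\epsilon_j\le NK$,
\begin{equation}\label{eq:ell}
\frac{32NK}{\eta\epsilon_j}\le\ell\le\frac{33NK}{\eta\epsilon_j}.
\end{equation}
Throughout the proof, $k_0\le k\le k_0+3\ell$.

\paragraph{Step 1: upper bounds on costs.} At a state of $U_j$ no action costs exactly $\epsilon_j$, so the actions used there by $\pi_{k_0}$ cost at most $\epsilon_{j+3}$. Under $P_0^{\pi_{k_0}}$, the set $U_j$ leads to $Y_{j+2}$, which leads to $U_{j+1}$, which leads to $U_j$. The union of these three sets is therefore closed, and every cost incurred on it is at most $\epsilon$. By \eqref{eq:mono}, $J_k\le\frac43\epsilon$ on this union. It follows that
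\begin{equation}\label{eq:upper}
q_k(x,j+1)\le2\epsilon_{j+1}\ \text{ on }Y_{j+1},\qquad q_k(x,j+2)\le\tfrac43\epsilon\ \text{ on }Y_{j+2},\qquad q_k(o,Y_{j+2})\le\tfrac13\epsilon.
\end{equation}
By \eqref{eq:ceil}, the router uses only actions with $q_k\le\epsilon/3$. Likewise, the states of $Y_{j+1}$ use only actions with $q_k\le2\epsilon_{j+1}$. Nonzero costs are powers of $1/64$, so those actions cost at most $\epsilon_{j+1}$.

\paragraph{Step 2: $Y_{j+2}$ does not move.} We prove the following by induction on $k$:
\begin{enumerate}
\item[(a)] every state of $Y_{j+2}$ plays $j+2$;
\item[(b)] $J_k\ge32\epsilon$ on $Y_{j+1}\setminus U_{j+1}$;
\item[(c)] $q_k(o,Y_{j+1})\ge4\epsilon$, and hence the router does not use $Y_{j+1}$.
\end{enumerate}
Assume that all three statements hold at times $k_0,\dots,k-1$.

Statement (a) holds at $k_0$ by hypothesis. Let $k>k_0$ and $x\in Y_{j+2}$. By \eqref{eq:code}, any action $i\ne j+2$ leads under $P_0$ to $Y_{j+1}\setminus U_{j+1}$ with probability at least $1/4$. Thus (b) and \eqref{eq:upper} give
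\[
q_{k-1}(x,i)\ge\tfrac14\cdot\tfrac14\cdot32\epsilon=2\epsilon>q_{k-1}(x,j+2).
\]
By Lemma~\ref{lem:simplex}(ii), $x$ still plays $j+2$ at time $k$.

For (b), let $x\in Y_{j+1}\setminus U_{j+1}$. At times $k_0,\dots,k-1$, statements (a) and (c) show that no action in use leads to $x$ under $P_0$. By \eqref{eq:stat}, the stationary probability of $x$ at those times is exactly $1/(8NK)$. Lemma~\ref{lem:simplex}(i), \eqref{eq:upper} and \eqref{eq:ell} give
\[
\pi_k(j+1|x)\ge1-3\ell\cdot\frac{\eta}{8NK}\cdot2\epsilon_{j+1}\ge1-\frac{99}{256}\ge\frac12.
\]
So $J_k(x)\ge\epsilon_{j+1}/2=32\epsilon$.

Finally, (c) follows from (b), because half of $Y_{j+1}$ lies outside $U_{j+1}$. This completes the induction.

By (a), all states of $Y_{j+2}$ have the same next state distribution. Hence there are numbers $z_k\ge0$ such that
\begin{equation}\label{eq:sig}
J_k=z_k\ \text{ on }U_{j+2},\qquad J_k=z_k+\epsilon\ \text{ on }Y_{j+2}\setminus U_{j+2}.
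\end{equation}

\paragraph{Step 3: $Y_j$ drops its costly actions.} Fix $x\in Y_j$, and let $B$ be the set of its actions of cost at least $\epsilon_j$. These have $q_k\ge\epsilon_j$. The remaining actions include $j+3$ and cost at most $\epsilon_{j+3}$. They lead to $Y_{j+2}$, so by Step~1 they have $q_k\le\epsilon_{j+3}+\epsilon/3\le\epsilon_j/2$. Apply Lemma~\ref{lem:simplex}(ii) with $\zeta=\epsilon_j/2$. By \eqref{eq:d} and \eqref{eq:ell},
\[
\frac{\eta\,d_k(x)\,\zeta}{2}\ge\frac{\eta\epsilon_j}{32NK}\ge\frac1\ell.
\]
Thus, for $k\ge k_0+\ell$, the states of $Y_j$ use only actions of cost at most $\epsilon_{j+3}$.

\paragraph{Step 4: the router moves to $Y_j$.} In this step and the next we take $\zeta=\epsilon/32$. Since $K\ge2^{17}$, every state with $d_k(s)\ge1/(16N)$ satisfies
\begin{equation}\label{eq:speed}
\frac{\eta\,d_k(s)\,\zeta}{2}\ge\frac{\eta\epsilon_j}{2^{22}N}\ge\frac{\eta\epsilon_j}{32NK}\ge\frac1\ell.
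\end{equation}
Let $k\ge k_0+\ell$. By Step~3 and \eqref{eq:sig}, $J_k\le\epsilon/64+(z_k+\epsilon)/4$ on $Y_j$, whereas the mean of $J_k$ over $Y_{j+2}$ is $z_k+\epsilon/2$. Therefore
\[
q_k(o,Y_{j+2})-q_k(o,Y_j)\ge\tfrac14\cdot\tfrac{15}{64}\epsilon\ge\zeta.
\]
By (c) and \eqref{eq:upper}, the action $Y_{j+1}$ and the actions of cost $1$ have larger $q_k$ than $Y_{j+2}$. Lemma~\ref{lem:simplex}(ii), \eqref{eq:d} and \eqref{eq:speed} now show that the router plays $Y_j$ for $k\ge k_0+2\ell$.

\paragraph{Step 5: $Y_j$ commits to $j+3$.} Let $k\ge k_0+2\ell$ and $x\in Y_j$. By \eqref{eq:fast}, the estimate \eqref{eq:speed} applies to $x$. Action $j+3$ leads to $U_{j+2}$, while every other action leads to $Y_{j+2}\setminus U_{j+2}$ with probability at least $1/4$. By \eqref{eq:sig},
\[
q_k(x,j+3)\le\frac{\epsilon}{64}+\frac{z_k}4,\qquad q_k(x,i)\ge\frac{\epsilon}{16}+\frac{z_k}4\quad(i\ne j+3).
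\]
The difference exceeds $\zeta$. By Lemma~\ref{lem:simplex}(ii), $x$ plays $j+3$ at time $k_0+3\ell$.

At that time, $Y_{j+1}$ uses only actions of cost at most $\epsilon_{j+1}$ by Step~1, and $Y_{j+2}$ plays $j+2$ by Step~2. The layer $Y_{j+3}=Y_j$ plays $j+3$, and the router plays this layer by Step~4. This is position $j+1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The claims about the MDP were verified in Appendix~\ref{app:const}. Put $k_*=NK/\eta\ge1$. By Lemma~\ref{lem:phase}, for each $1\le j\le3m-3$ the iterates are in position $j$ at some time
\[
k_j\ge96\,k_*/\epsilon_{j-1}\ge64^jk_*.
\]
In position $j$, each of the $N$ states of $Y_{j+2}\setminus U_{j+2}$ incurs cost $\epsilon_{j+2}$. By \eqref{eq:fast}, the average cost is at least $\epsilon_{j+2}/16$. On the other hand, a policy that plays the last action in each layer and a free action at the router has average cost at most $\epsilon_{3m-3}$. For $j\le3m-6$, this gives
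\[
\delta_{k_j}\ge\frac{\epsilon_{j+2}}{16}-\epsilon_{j+3}\ge\frac{\epsilon_{j+2}}{32}=2^{-23}\,64^{-(j-1)}.
\]
Given $k_*\le k\le64^mk_*$, choose $j\in\{1,\dots,m\}$ with $64^{j-1}k_*\le k\le64^jk_*$. Since $m\ge3$, we have $j\le3m-6$. The gaps are nonincreasing and $k\le k_j$, so $\delta_k\ge\delta_{k_j}\ge2^{-23}k_*/k$. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}

Put $T_0=\bar\kappa|\St|/\eta$. Then $T_0\ge\bar\kappa$ and $\log(T/T_0)\ge\log2$.

Theorem~\ref{thm:regret} gives $R_T=O(T_0|\A|)$. By \eqref{eq:lastH}, $\delta_k\le720\,T_0/k+4\exp(-k/60)$. Using this for $k>T_0$, and $\delta_k\le1$ otherwise, gives $R_T=O(T_0\log(T/T_0))$.

For the MDP of Theorem~\ref{thm:lower}, we have $\eta\le|\St|\le NK$, and $k_*=NK/\eta$ lies in $[T_0/21,\,T_0/18]$. For real $u\ge k_*\ge1$, the sum of $1/k$ over the integers in $[k_*,u]$ is at least $\log(u/(2k_*))$. Taking $u=\min\{T,64^mk_*\}$ yields
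\[
R_T\ge2^{-23}\,k_*\min\Big\{\log\frac{T}{2k_*},\ \log\frac{64^m}{2}\Big\}\ge\frac{2^{-23}}{21}\,T_0\min\Big\{\log\frac{T}{T_0},\ |\A|\Big\}.
\]
This matches the upper bound. \qed

\end{document}
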